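# Minimax Prediction for Gaussian Processes with Unknown Lengthscales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case Kullback–Leibler prediction in Gaussian process regression when the kernel is unknown. A right-invariant prior is known to be minimax for a fixed lengthscale, but with an unknown lengthscale it has been unclear whether any procedure has bounded risk. We determine the minimax risk for every family of mixtures of axis-aligned RBF kernels, up to an additive constant depending only on the number and dimension of the locations. As applications, we show that a completely unknown isotropic mixture kernel admits bounded risk on generic designs, except at explicit sample sizes. With one lengthscale per coordinate, in dimension at least two, the minimax risk is infinite on generic designs of every size, and we characterize the designs that avoid this. We also prove that the reference prior has bounded risk on those designs, and find the exact threshold for Jeffreys prior with an isotropic RBF kernel.

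## 1 Introduction

In Gaussian process regression we observe a random function at $n$ locations and assign a density to its values at $m$ further ones. Let $N=n+m$ and let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ be distinct. The first $n$ form the *design* $X$, and $X^+$ denotes all $N$. The model is
$$(\mathbf y,\mathbf y^*)\sim\mathcal N(F\beta,\Sigma),\qquad \beta\in\mathbb R^r,\quad \Sigma\in\mathcal S,$$
where $\mathcal S$ is a set of positive definite kernel matrices. A subscript $o$ marks the observed part, and we assume that $F_o$ has rank $r<n$. The *predictive risk* of a procedure $q$ and the *minimax risk* are
$$R(\beta,\Sigma;q)=\mathbb E\log\frac{p(\mathbf y^*\mid\mathbf y,\beta,\Sigma)}{q(\mathbf y^*;\mathbf y)},\qquad R^*=\inf_q\sup_{\beta,\Sigma}R(\beta,\Sigma;q).$$

Our running example is the RBF kernel
$$\sigma^2\exp\Big(-\sum_{j=1}^d\frac{(x_j-x_j')^2}{2\ell_j^2}\Big).$$
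It is *isotropic* if all lengthscales $\ell_j$ are equal. Leaving them free is called *automatic relevance determination* (ARD).

Bolik and Hofmann [1] show that the right-invariant prior $d\beta\,d\sigma/\sigma$ is exactly minimax when the lengthscale is known. They also ask when Jeffreys prior bounds the predictive risk. In practice the lengthscale is unknown, and their group does not act on it.

We replace the group argument by a counting argument. Theorem 2.5 says that $R^*$ is, up to a constant, the logarithm of a weighted count of kernels that look alike on $X$ but differ on $X^+$. This has the following consequences.

1. With a polynomial mean, one prediction point and generic locations, the family of *all* isotropic mixture kernels has $R^*<\infty$ if and only if $n$ is not of the form $\binom{k+d}{d}$.
2. With ARD, a constant mean, generic locations and $n\ge3$, restricting to $\ell_j\le\ell_{\max}$ gives $R^*=\min(m,d-1)\log\log\ell_{\max}+O(1)$.
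3. In the same model without this restriction, $R^*$ is finite at all prediction points if and only if $n\ge d+2$ and, for each coordinate, two design points differ in that coordinate alone. The reference prior then has bounded risk.
4. For the isotropic RBF kernel, Jeffreys prior can have unbounded risk when the reference prior does not. The sign of an integer computed from the design decides this.

We do not identify an exactly minimax procedure, and our additive constants are not explicit.

### 1.1 Prior Work

Exact minimax results for group models are due to Komaki [2], Liang and Barron [3], and Bolik and Hofmann [1]. Objective priors for unknown lengthscales were introduced by Berger, De Oliveira and Sansó [4] and developed in [5, 6, 7]. That work concerns posterior propriety and parameter estimation. Qaqish, Banerjee and Li [8] obtain asymptotic minimax rates for estimating the RBF parameters. We know of no earlier result on the finite-sample minimax predictive risk with an unknown lengthscale.

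Several ingredients have precedents. The link between large lengthscales and polynomials is the theory of the flat limit [9, 10]. Monomial bases of a design go back to Pistone and Wynn [11]. Lemma 2.3 uses a real analogue of the fact that a membrane in an affine building is a finite union of apartments [12]. Priors on nets [13] and summation of Hellinger affinities [14] are standard tools. Appendix B uses a translation argument for exponential sums, for which see [15].

### 1.2 Adequacy of Assumptions

**Definition 1.1.** A *mixture kernel* has the form
$$K(\mathbf x,\mathbf x')=\int\exp\Big(-\tfrac12\sum_j s_j(x_j-x_j')^2\Big)\,\mu(ds)$$
for a finite measure $\mu$ on $[0,\infty]^d$, with the convention $\infty\cdot0=0$. It is *isotropic* if $\mu$ is carried by the diagonal.

By Schoenberg's theorem [16], this includes every continuous radial kernel that is valid in all dimensions, such as the Matérn, rational quadratic and powered exponential kernels. The class is closed under sums, products and rescaling of the axes. Observation noise (a nugget) is an atom at $(\infty,\dots,\infty)$. Periodic kernels are not included.

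We allow $\mathcal S$ to come from *any* set of mixture kernels. No parametrization, smoothness or compactness is assumed.

## 2 Main Result

### 2.1 Mathematical Background

For positive definite $k\times k$ matrices we use the Thompson metric
$$\delta(A,B)=\min\{t:e^{-t}A\preceq B\preceq e^tA\}=\max_i|\lambda_i|,$$
where $e^{\lambda_i}$ are the eigenvalues of $A^{-1}B$. A map $A\mapsto PAP^T$ with $P$ of full row rank does not increase $\delta$. The metric space is homogeneous and its closed balls are compact. Hence a ball of given radius contains a bounded number of points of given separation, which we use without comment. We write $A\asymp B$ if each side is bounded by a constant multiple of the other.

Let $p_A$ be the density of $\mathcal N(0,A)$. If $\delta(A,B)\le t$, simultaneous diagonalization gives
$$p_A\le e^{kt}p_{e^tB},\qquad D_{KL}(p_A\,\|\,p_B)\le kt^2e^t,\tag{1}$$
$$\int\sqrt{p_Ap_B}=\prod_i\cosh(\lambda_i/2)^{-1/2}\le\sqrt2\,e^{-\delta(A,B)/4}.\tag{2}$$

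To remove the mean, let $\hat\beta$ be the ordinary least squares estimate from $\mathbf y$. Fix an $(n-r)\times n$ matrix $W$ of full rank with $WF_o=0$, and let $F_*$ be the last $m$ rows of $F$. The *contrasts*
$$\mathbf z=W\mathbf y,\qquad\mathbf z^*=\mathbf y^*-F_*\hat\beta$$
are centered normal with covariance $\Gamma=\Gamma(\Sigma)$. The covariance of $\mathbf z$ is $\Gamma_o$.

For fixed parameters, the entropy of $\mathbf z^*$ given $\mathbf z$ exceeds that of $\mathbf y^*$ given $\mathbf y$ by
$$J(\Sigma)=\frac12\log\frac{\det\Gamma/\det\Sigma}{\det\Gamma_o/\det\Sigma_o}=\frac12\log\frac{\det(F^T\Sigma^{-1}F)}{\det(F_o^T\Sigma_o^{-1}F_o)}\ \ge0.$$
The second expression follows from $\operatorname{Var}(\hat\beta\mid\mathbf z)=(F_o^T\Sigma_o^{-1}F_o)^{-1}$ and its analogue for $(\mathbf z,\mathbf z^*)$.

All our priors are flat in $\beta$. For a measure $\pi$ on $\mathcal S$ put $p_\pi=\int p_\Gamma\,d\pi$. Integrating over $\beta$ integrates out $\hat\beta$, so the posterior predictive is $q_\pi=p_\pi(\mathbf z,\mathbf z^*)/p_\pi(\mathbf z)$. Therefore
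$$R(\beta,\Sigma;q_\pi)=J(\Sigma)+\mathbb E\log\frac{p_\Gamma(\mathbf z,\mathbf z^*)}{p_\pi(\mathbf z,\mathbf z^*)}+\mathbb E\log\frac{p_\pi(\mathbf z)}{p_{\Gamma_o}(\mathbf z)}.\tag{3}$$
By Jensen's inequality, for any $Q$ with $0<\pi(Q)<\infty$ the middle term is at most
$$-\log\pi(Q)+\sup_{\Sigma'\in Q}D_{KL}(p_\Gamma\,\|\,p_{\Gamma'}).\tag{4}$$

### 2.2 Cone Regularity

**Definition 2.1.** A set of positive definite matrices is *$(M,\rho)$-regular* if there are vectors $v_1,\dots,v_M$ such that each member is within distance $\rho$ of a positive definite matrix $\sum_iw_iv_iv_i^T$ with $w_i\ge0$.

Regularity passes from $\Sigma$ to $\Gamma$ and $\Gamma_o$ with the same constants. Every variance component model is regular with $\rho=0$.

**Proposition 2.2.**

1. The positive definite matrices of all mixture kernels on $X^+$ form an $(N^{3d},\rho)$-regular set, where $\rho$ depends only on $N$ and $d$.
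2. Let $v_\alpha$ be the vector of values of the monomial $\mathbf x^\alpha$ on $X^+$. With constants depending only on $X^+$,
$$\Sigma\asymp\sum_{\alpha\in\{0,\dots,N-1\}^d}w_\alpha v_\alpha v_\alpha^T,\qquad w_\alpha=\int\prod_j\min(1,s_j)^{\alpha_j}\,\mu(ds).\tag{5}$$

*Proof.* Appendix A proves both two-sided comparisons for $d=1$ and a point mass $\mu$, uniformly in $s$. For general $d$, the matrix of a point mass is the entrywise product of $d$ one-dimensional kernel matrices, with rows and columns repeated where coordinates coincide. By the Schur product theorem, entrywise products preserve the order of positive semidefinite matrices. They also satisfy $(uu^T)\circ(vv^T)=(u\circ v)(u\circ v)^T$. Multiply the $d$ comparisons, discard zero vectors, and integrate over $\mu$. ∎

The next lemma says that a single sample locates a covariance matrix within a regular set.

**Lemma 2.3.** Let $\nu$ be a measure on an $(M,\rho)$-regular set of $k\times k$ matrices that gives mass at most $c$ to every ball of radius 1. Then for every $A$,
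$$\mathbb E_{\mathbf z\sim p_A}\log\frac{\int p_B(\mathbf z)\,\nu(dB)}{p_A(\mathbf z)}\le\log c+C(k,M,\rho).$$

*Proof.* We first bound the growth of the set. Let $G=\sum_iw_iv_iv_i^T$ be positive definite. Choose a set $I$ of $k$ indices maximizing $|\det(\sqrt{w_i}v_i)_{i\in I}|$, and let $G_I$ be the corresponding partial sum. By Cramer's rule, every $\sqrt{w_j}v_j$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Hence $G_I\preceq G\preceq kM\,G_I$.

For each of the at most $2^M$ bases $I$, the map $t\mapsto\sum_{i\in I}e^{t_i}v_iv_i^T$ is an isometric embedding of $(\mathbb R^k,\|\cdot\|_\infty)$. Our set therefore lies within bounded distance of at most $2^M$ isometric copies of $\mathbb Z^k$. If $\{B_i\}$ is a maximal 1-separated subset, it follows that any ball of radius $t$ contains at most $C(1+t)^k$ of the $B_i$.

By (1), $\int p_B\,d\nu\le ce^k\sum_ip_{eB_i}$. By Jensen's inequality, subadditivity of the square root, and (2),
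$$\mathbb E\log\frac{\sum_ip_{eB_i}}{p_A}\le2\log\sum_i\int\sqrt{p_A\,p_{eB_i}}\le2\log\sum_i\sqrt2\,e^{-(\delta(A,B_i)-1)/4}.$$
The growth bound makes the last sum bounded uniformly in $A$. ∎

The proof also shows that $\int p_B\,d\nu$ is finite almost everywhere. This gives posterior propriety whenever we apply the lemma to a prior.

### 2.3 Statement of the Theorem

**Definition 2.4.** A finite set $T\subset\mathcal S$ is *ambiguous* if any two distinct members satisfy $\delta(\Gamma_o,\Gamma_o')\le1\le\delta(\Gamma,\Gamma')$. The *ambiguity* of the problem is
$$\mathcal A=\sup_{T\text{ ambiguous}}\ \sum_{\Sigma\in T}e^{J(\Sigma)}\in[1,\infty].$$

**Theorem 2.5.** Let $\mathcal S$ be $(M,\rho)$-regular. There is a constant $C=C(N,M,\rho)$ such that:

1. $R^*\ge\log\mathcal A-C$.
2. If $\mathcal A<\infty$, some discrete prior $\pi$ on $\mathcal S$ satisfies $\sup_{\beta,\Sigma}R(\beta,\Sigma;q_\pi)\le\log\mathcal A+C$.

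For a family of mixture kernels, $C$ depends only on $N$ and $d$. It does not depend on the family, the locations or the mean.

*Proof.* 1. Let $T$ be ambiguous. Draw $\Sigma\in T$ with probability proportional to $e^{J(\Sigma)}$, and independently $\beta\sim\mathcal N(0,\tau^2I)$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

The error $\varepsilon=\hat\beta-\beta$ and the contrasts are jointly independent of $\beta$. Hence
$$\mathsf I(\mathbf z,\mathbf z^*;\hat\beta)\le\mathsf I(\varepsilon;\beta+\varepsilon)\le\frac{\mathbb E|\varepsilon|^2}{2\tau^2}.$$
As $\tau\to\infty$, we get $\mathsf H(\mathbf y^*\mid\mathbf y)=\mathsf H(\mathbf z^*\mid\mathbf z,\hat\beta)\to\mathsf H(\mathbf z^*\mid\mathbf z)$. The Bayes risk $\mathsf H(\mathbf y^*\mid\mathbf y)-\mathsf H(\mathbf y^*\mid\mathbf y,\beta,\Sigma)$ is at most $R^*$, so
$$R^*\ge\mathbb EJ+\mathsf I(\Sigma;\mathbf z^*\mid\mathbf z)=\log\sum_Te^J-\mathsf H(\Sigma\mid\mathbf z,\mathbf z^*)-\mathsf I(\Sigma;\mathbf z).$$
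The matrices $\Gamma_o$ are within distance 1 of each other, so (1) gives $\mathsf I(\Sigma;\mathbf z)\le C$. The matrices $\Gamma$ are 1-separated, so Lemma 2.3 applies to their counting measure. Together with Gibbs' inequality it gives
$$\mathsf H(\Sigma\mid\mathbf z,\mathbf z^*)\le\mathbb E\log\frac{\sum_{\Sigma'\in T}p_{\Gamma'}}{p_\Gamma}\le C.$$
Now take the supremum over $T$.

2. Use a maximal $\frac12$-separated set of matrices $\Gamma_o$ to partition $\mathcal S$ into countably many cells, each of radius at most $\frac12$ in $\Gamma_o$.

In each cell we build a set $T$ step by step. Among the members whose $\Gamma$ is at distance at least 1 from all earlier choices, choose one whose $J$ is within 1 of the supremum. The chosen set is ambiguous and $J\ge0$, so the process stops after at most $\mathcal A$ steps. Every $\Sigma$ in the cell then has a representative $\Sigma'\in T$ with $\delta(\Gamma,\Gamma')<1$ and $J(\Sigma')\ge J(\Sigma)-1$.

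Let $\pi$ give mass 1 to every cell, divided over its set $T$ in proportion to $e^J$. By (4) with $Q=\{\Sigma'\}$, the first two terms of (3) add up to at most
$$J(\Sigma)+\log\mathcal A-J(\Sigma')+C\le\log\mathcal A+C+1.$$
A unit ball for $\Gamma_o$ meets a bounded number of cells, so Lemma 2.3 bounds the third term.

The final statement follows from Proposition 2.2. ∎

### 2.4 Computing the Ambiguity

From now on constants may depend on $X^+$ and $F$. An ordering of the monomials in (5) is *compatible* with a kernel if $w_\alpha$ is nonincreasing along it.

Given an ordering, keep each monomial that is not, on $X$, a linear combination of the mean functions and the earlier monomials. Call the set of exponents kept $B$, and define $B^+$ in the same way on $X^+$. Then $B\subset B^+$, $|B|=n-r$ and $|B^+\setminus B|=m$.

**Lemma 2.6.**

1. In linear coordinates depending only on the ordering, every compatible kernel satisfies $\Gamma_o\asymp\operatorname{diag}(w_\alpha)_{\alpha\in B}$ and $\Gamma\asymp\operatorname{diag}(w_\alpha)_{\alpha\in B^+}$.
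2. If the mean functions are the first $r$ monomials of the ordering, then $J$ is bounded on compatible kernels.
3. Fix a collection of orderings as in part 2 such that every kernel in the family is compatible with one of them. Let $\mathcal A'$ be the supremum of the number of distinct vectors $(\lfloor\log w_\alpha\rfloor)_{\alpha\in B^+}$ among kernels that share an ordering and share $(\lfloor\log w_\alpha\rfloor)_{\alpha\in B}$. Then $R^*=\log\mathcal A'+O(1)$.

*Proof.* 1. The contrast map annihilates exactly the mean functions. The images of the monomials kept form a basis. Every other image is a fixed combination of earlier basis vectors, whose weights are at least as large, so its term in (5) can be absorbed.

2. Apply part 1 also with zero mean. This shows that $\det\Sigma/\det\Gamma$ and $\det\Sigma_o/\det\Gamma_o$ are both comparable to the product of the first $r$ weights.

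3. For two kernels sharing an ordering, part 1 gives
$$\delta(\Gamma,\Gamma')=\max_{\alpha\in B^+}|\log(w_\alpha/w'_\alpha)|+O(1),$$
and likewise for $\Gamma_o$ and $B$.

An ambiguous set thus splits into boundedly many groups sharing an ordering and a $B$-vector, and each $B^+$-vector occurs boundedly often in a group. Hence $\mathcal A\le C\mathcal A'$.

Conversely, take kernels with a common ordering and $B$-vector and with distinct $B^+$-vectors. A fixed fraction of them have $\Gamma_o$ in one ball of radius $\frac12$, and a fixed fraction of those are 1-separated in $\Gamma$. Hence $\mathcal A'\le C\mathcal A$, and Theorem 2.5 applies. ∎

## 3 Application to Isotropic Kernels

Let the mean be a polynomial of degree less than $k_0$. Let $h_k$ be the increase in dimension, as functions on $X$, from polynomials of degree at most $k-1$ to those of degree at most $k$. Once $h_k=0$, all later increments vanish. So $h_k>0$ exactly for $0\le k\le k_1$, for some $k_1\ge k_0$.

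For a single prediction point, let $k_*$ be the least degree of a polynomial that vanishes on $X$ but not at that point. This is the one degree at which the increments of $X^+$ exceed those of $X$, so $k_0\le k_*\le k_1+1$.

**Corollary 3.1.** Let $m=1$.

1. If $k_*\le k_1$, then $R^*<\infty$ for the family of all isotropic mixture kernels.
2. If $k_*=k_1+1$, then $R^*=\infty$ already for the isotropic RBF kernel with unknown $\sigma$, $\ell$ and nugget.
3. For the isotropic RBF kernel without a nugget, $R^*=\infty$ if and only if $k_0=k_1<k_*$.

For almost every $X^+$, we have $k_*=k_1+1$ if and only if $n=\binom{k+d}{d}$ for some $k$.

*Proof.* The weight $w_\alpha=w_{|\alpha|}$ depends only on the degree and is nonincreasing in it. One ordering by degree is therefore compatible with every kernel. The set $B$ contains all degrees from $k_0$ to $k_1$, and the new element of $B^+$ has degree $k_*$. We apply Lemma 2.6.

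1. The new weight equals a weight indexed by $B$, so $\mathcal A'=1$.

2. Take $\sigma=1$, $\ell>1$ and a nugget $\tau^2\in[\ell^{-2k_*},\ell^{-2k_1}]$. Then $w_k=\ell^{-2k}+\tau^2$. As $\tau$ varies, the weights with $k\le k_1$ change by a factor of at most 2, while $w_{k_*}$ changes by a factor of at least $\ell^2/2$. Let $\ell\to\infty$.

3. Here $\log w_k$ is affine in $k$, with arbitrary intercept and arbitrary nonpositive slope. Its values at two degrees determine all others. Its value at one degree leaves the next value unbounded.

For almost every $X^+$, any $n$ monomials are independent on $X$ and any $N$ are independent on $X^+$, because the relevant determinants are nonzero polynomials. The new monomial is then the $(n+1)$-st in the ordering, which proves the last claim. ∎

For generic locations in the plane, one can thus predict with bounded risk without knowing the lengthscale, smoothness, shape or noise level, unless $n$ is a triangular number.

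## 4 Application to Automatic Relevance Determination

Consider the ARD kernel with an unknown constant mean and $n\ge2$. Put $u_0=-\log\sigma$ and $u_j=\max(0,\log\ell_j)$, so that
$$\log w_\alpha=-2\Big(u_0+\sum_j\alpha_ju_j\Big).\tag{6}$$
We use the orderings induced by those $(u_1,\dots,u_d)\in(0,\infty)^d$ that produce no ties. Each is induced by an open cone, each starts with the constant, and every kernel is compatible with one of them. Define
$$\kappa=\max_{\text{orderings}}\big(\dim\operatorname{aff}B^+-\dim\operatorname{aff}B\big),$$
where $\operatorname{aff}$ denotes the affine hull in $\mathbb R^d$.

**Corollary 4.1.** If $\sigma$ is unrestricted and $0<\ell_j\le\ell_{\max}$ for all $j$, then
$$R^*=\kappa\log\log\ell_{\max}+O(1)\qquad(\ell_{\max}\to\infty).$$
Without the restriction, $R^*<\infty$ if and only if $\kappa=0$.

*Proof.* Fix an ordering, and let $\kappa'$ be its difference of dimensions. By (6), the $B$-coordinates and the $B^+$-coordinates of $\log w$ are linear maps of $u$ whose ranks differ by $\kappa'$.

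Confining the former to a unit cube confines the latter to a bounded neighborhood of a $\kappa'$-dimensional affine subspace. Since $B$ is nonempty, it also confines them to a set of diameter $O(\log\ell_{\max})$. The count in Lemma 2.6 is therefore $O((\log\ell_{\max})^{\kappa'})$. For $\kappa'=0$ it is bounded without any restriction.

Conversely, the allowed part of the open cone contains a ball of radius $c\log\ell_{\max}$. Moving from its center along the null space of the first map gives the matching lower bound. ∎

**Corollary 4.2.** Let $d\ge2$.

1. If the design points have distinct first coordinates, as in any Latin hypercube, then $R^*=\infty$ for almost every prediction point.
2. If $n\ge3$, then $\kappa=\min(m,d-1)$ for almost every $X^+$.

*Proof.* Take $u_1=1$ and generic $n-1<u_2<\dots<u_d<n$. The ordering begins
$$1,\ x_1,\ \dots,\ x_1^{n-1},\ x_2,\ \dots,\ x_d.$$
The powers of $x_1$ span all functions on $X$, so $B$ lies on the first axis.

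Let $P$ be the polynomial of degree less than $n$ with $x_2=P(x_1)$ on $X$. Unless the prediction point also satisfies this equation, the unit vector $e_2$ belongs to $B^+$. This proves part 1.

For almost every $X^+$, the set $B^+\setminus B$ consists of the next $m$ monomials, so $\kappa\ge\min(m,d-1)$. The reverse inequality holds because $|B^+\setminus B|=m$ and $|B|\ge2$. ∎

The obstruction is that the data can be explained by the first coordinate alone, while the prediction error is governed by $\ell_2$. More generic observations do not remove it. If the axes are unknown as well, we can rotate any design into the position of part 1. Then $R^*=\infty$ for every design and almost every prediction point.

**Definition 4.3.** A design is *identifying* for ARD if $n\ge d+2$ and, for every $j$, it contains two points that differ only in coordinate $j$.

Such pairs are the building blocks of Morris's screening designs [17]. Any design can be made identifying by adding $d$ points.

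**Corollary 4.4.** If $X$ is identifying, then $R^*<\infty$ for every finite set of prediction points. Otherwise $R^*=\infty$ for some single prediction point.

*Proof.* Monomials preceding $x_j$ do not involve $x_j$. So a pair differing only in coordinate $j$ forces $e_j\in B$ for every ordering.

Suppose all $d$ pairs exist. If $n\ge d+2$, then $B$ also contains an exponent of degree at least 2. Hence $\operatorname{aff}B=\mathbb R^d$ and $\kappa=0$. If $n\le d+1$, then $B=\{e_1,\dots,e_d\}$, and any new exponent lies outside the hyperplane $\operatorname{aff}B$.

Suppose instead that there is no pair for coordinate $j$. Take $u_j$ so large that the monomials free of $x_j$ come first. They span all functions on $X$, so $B\subset\{\alpha_j=0\}$. Predict at a point that differs from a design point only in coordinate $j$. Then $e_j\in B^+$, so $\kappa=1$. ∎

## 5 Application to Objective Priors

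We now consider two RBF models without a nugget: the ARD model of Section 4, and the isotropic model with polynomial mean. In the isotropic model we call $X$ *identifying* if $k_1>k_0$.

In both models, a design that is not identifying has $R^*=\infty$ for some set of prediction points. In the isotropic case, take enough points for $B^+$ to reach degree $k_0+1$ and argue as in Corollary 3.1.

We use coordinates $t_0=-\log\sigma$ and $t_j=\log\ell_j$, with a single $t_1$ in the isotropic model, and define $u$ as before. The *reference prior* [4, 5] is the volume of the Fisher metric $\frac12\operatorname{tr}[(A^{-1}dA)^2]$ for $A=\Gamma_o$. The *independence-Jeffreys prior* is the same volume for $A=\Sigma_o$. *Jeffreys prior* is the latter multiplied by $\det(F_o^T\Sigma_o^{-1}F_o)^{1/2}$.

**Lemma 5.1.** Let $X$ be identifying.

1. $c|u-u'|-C\le\delta(\Gamma_o,\Gamma_o')\le\delta(\Gamma,\Gamma')\le C|u-u'|+C$.
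2. The reference and independence-Jeffreys priors have density at most $C\prod_{j\ge1}\min(1,e^{t_j})$.
3. There is a $\Lambda$ such that both give mass at least 1 to every cube of side $\Lambda$ in the region where $t_j\ge0$ for all $j\ge1$.

*Proof.* 1. The upper bound follows from (5) and (6). In the isotropic model the lower bound follows from Lemma 2.6, since $B$ contains two degrees.

For ARD put $b_j=u_0+u_j$. The difference of the observations in pair $j$ is a contrast with variance $\asymp e^{-2b_j}$. Hence $|b_j-b_j'|\le\delta(\Gamma_o,\Gamma_o')+C$. By (5) and the Cauchy–Binet formula,
$$-\tfrac12\log\det\Gamma_o=\min_{I}\sum_{\alpha\in I}\Big(\sum_j\alpha_jb_j-(|\alpha|-1)u_0\Big)+O(1),$$
where $I$ ranges over the monomial bases of the contrast space. Each $I$ has $n-1>d$ nonconstant monomials, so $\sum_I(|\alpha|-1)\ge1$. The minimum is thus Lipschitz in $b$ and decreases in $u_0$ at rate at least 1. The left side is Lipschitz for $\delta$, so $|u_0-u_0'|\le C\delta(\Gamma_o,\Gamma_o')+C$.

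2. Lemma B.1 gives $\pm\partial_{t_j}\Sigma\preceq C\min(1,e^{t_j})\Sigma$ for $j\ge1$, and $\partial_{t_0}\Sigma=-2\Sigma$. Apply Hadamard's determinant inequality to the Fisher matrix.

3. The Fisher length of a curve is at least $\delta/\sqrt2$ between its endpoints. By part 1, opposite faces of a sufficiently large cube are at Fisher distance at least 1. Besicovitch's inequality [18, §5.6] states that the volume of a Riemannian cube is at least the product of the distances between its opposite faces. It extends to semidefinite metrics by adding a vanishing multiple of the Euclidean metric. ∎

**Theorem 5.2.** On an identifying design, the reference prior and the independence-Jeffreys prior have bounded predictive risk for every finite set of prediction points.

*Proof.* In (3), $J$ is bounded by Lemma 2.6. For the middle term, apply (4) to the cube of side $\Lambda$ with lower corner $u$, and use parts 1 and 3 of Lemma 5.1. By parts 1 and 2, every unit ball for $\Gamma_o$ has bounded prior mass, so Lemma 2.3 bounds the last term. ∎

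### 5.1 Jeffreys Prior

In the isotropic model define the integer
$$\gamma=\sum_{k\ge0}(k-k_0)h_k,$$
and let $\gamma^+\ge\gamma$ be the same quantity for $X^+$.

**Theorem 5.3.** In the isotropic model with an identifying design, the predictive risk of Jeffreys prior is
$$\log\int_0^{1+u_1}e^{-\gamma v}\,dv-\log\int_0^{1+u_1}e^{-\gamma^+v}\,dv+O(1),$$
uniformly in the parameters, where $u_1=\max(0,\log\ell)$. It is bounded if and only if $\gamma>0$ or $\gamma^+=\gamma$.

*Proof.* Put $a_k=u_0+ku_1$, $a=a_{k_0}$ and $\psi=\sum_{k<k_0}h_ka_k$. Primes denote the parameter being integrated over. By the proof of Lemma 2.6, the extra factor in Jeffreys prior is $\asymp e^{\psi'}$.

Use the coordinates $z_\alpha$ of that lemma. The variables $\eta_\alpha=e^{a_{|\alpha|}}z_\alpha$ have covariance $\asymp I$ under the true parameter. Since $\sum_kh_ka'_k=na'+\gamma u_1'$, we have
$$c\,e^{na'+\gamma u_1'-CV}\le e^{\psi'}p_{\Gamma_o'}(\mathbf z)\le C\,e^{na'+\gamma u_1'-cV},$$
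where
$$V=e^{2(a'-a)}\sum_{\alpha\in B}e^{2(|\alpha|-k_0)(u_1'-u_1)}\eta_\alpha^2.$$

For an upper bound on $p_\pi(\mathbf z)$, use part 2 of Lemma 5.1 and keep in $V$ one term of degree $k_0$ and one of degree $k_1$. Integration over $a'$ leaves at most
$$Ce^{na}\,\big(\min_\alpha|\eta_\alpha|\big)^{-n}\,e^{\gamma u_1'}\min\big(1,e^{-n(k_1-k_0)(u_1'-u_1)}\big).$$
As $\gamma<n(k_1-k_0)$, integration against $\min(1,e^{t_1'})\,dt_1'$ gives
$$p_\pi(\mathbf z)\le Ce^{na}\big(\min_\alpha|\eta_\alpha|\big)^{-n}\int_0^{1+u_1}e^{\gamma v}dv.$$

For a lower bound, use the squares of side $\Lambda$ with lower corners $(a-k_0i\Lambda,\ i\Lambda)$ for integers $0\le i\le u_1/\Lambda$. On these, $a'-a$ is bounded and $V\le C|\eta|^2$. Part 3 of Lemma 5.1 gives
$$p_\pi(\mathbf z)\ge c\,e^{na-C|\eta|^2}\int_0^{1+u_1}e^{\gamma v}dv.$$

Both $\mathbb E|\eta|^2$ and $\mathbb E\big|\log|\eta_\alpha|\big|$ are bounded, and $\mathbb E\log p_{\Gamma_o}=na+\gamma u_1-\psi+O(1)$. Hence
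$$\mathbb E\log\frac{p_\pi(\mathbf z)}{p_{\Gamma_o}(\mathbf z)}=\psi+\log\int_0^{1+u_1}e^{-\gamma v}dv+O(1).$$
The same calculation applies to $(\mathbf z,\mathbf z^*)$, with $N$, $B^+$, $\gamma^+$ and the same $\psi$. Subtracting the two in (3) gives the formula. The difference of the logarithms diverges as $u_1\to\infty$ exactly when $\gamma\le0$ and $\gamma<\gamma^+$. ∎

The spatial example of [1] has $d=2$, an affine mean and one prediction point. For generic locations we get $\gamma=-3,-2,-1,0,2$ at $n=7,\dots,11$. Table 1 shows what happens once its lengthscale is unknown.

| $n$ | 6 | 7–9 | 10 | 11–14 | 15 |
|---|---|---|---|---|---|
| Minimax, RBF | ∞ | finite | finite | finite | finite |
| Reference prior | ∞ | finite | finite | finite | finite |
| Jeffreys prior | ∞ | ∞, grows as $\log\ell$ | ∞, grows as $\log\log\ell$ | finite | finite |
| Minimax, all isotropic mixtures | ∞ | finite | ∞ | finite | ∞ |

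*Table 1: Worst-case predictive risk for generic planar locations and an affine mean.*

### 5.2 Many Prediction Points

We finally show that an identifying design keeps the risk small as the number of predictions grows. Let $\Delta\le1$ be a lower bound for all nonzero differences between corresponding coordinates of points in $X^+$.

**Theorem 5.4.** In the ARD model with identifying $X$, the prior
$$d\beta\,\frac{d\sigma}{\sigma}\prod_{j=1}^d\frac{d\ell_j}{\ell_j\,\big(1+\max(0,-\log\ell_j)\big)^2}$$
has joint predictive risk at most
$$\Big(\frac{5d}2+1\Big)\log N+2d\log\log\frac{2N}\Delta+C$$
for all parameters and all sets of prediction points, where $C$ depends only on $X$.

*Proof.* The last term of (3) involves only $X$. It is bounded by Lemma 2.3 and part 1 of Lemma 5.1. Lemma B.2 gives $J\le\frac12\log N+C$.

For the middle term put $t_{\min}=\log(\Delta/2N)$. Define $Q$ by $|t_0'-t_0|\le N^{-1/2}$ and, for each $j\ge1$, by
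$$|t_j'-t_j|\le N^{-5/2}\ \text{ if }t_j\ge t_{\min},\qquad t_j'<t_{\min}\ \text{ otherwise}.$$
Below $t_{\min}$, the one-dimensional kernel matrix on the distinct coordinate values is within $Ne^{-2N^2}$ of the identity in operator norm. Together with Lemma B.1, this gives $\delta(\Sigma,\Sigma')\le C_dN^{-1/2}$ on $Q$. The divergence in (4) is then bounded by (1). Finally,
$$\pi(Q)\ge c_d\,N^{-(5d+1)/2}\big(\log(2N/\Delta)\big)^{-2d}.\qquad∎$$

By the chain rule, the bound also holds if some of the additional points are observed rather than predicted. Thus $d$ extra evaluations turn the infinite risk of Corollary 4.2 into a total risk logarithmic in $N$, provided the coordinate gaps are at least polynomially large in $1/N$.

## Appendix A: One-Dimensional Kernel Matrices

We prove the one-dimensional case of Proposition 2.2. Let $\xi_1<\dots<\xi_k$ with $k\le N$, and let $G_s=(e^{-s(\xi_i-\xi_j)^2/2})_{i,j}$.

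Let $f$ be the centered RBF process with unit amplitude and lengthscale. For a group of at most $N$ ordered nodes, consider the divided differences $f[\zeta_1],f[\zeta_1,\zeta_2],\dots$. By the Hermite–Genocchi formula, the one of order $a$ is an average of $f^{(a)}/a!$ over the convex hull of the nodes.

Their covariance matrix is therefore bounded and continuous in the nodes, also where nodes coincide. It is nonsingular, because a positive spectral density makes the values and derivatives of $f$ at distinct points linearly independent. By stationarity and compactness, its eigenvalues lie in $[c(D),C]$, with $c(D)>0$, for all groups of diameter at most $D$. The same formula shows that covariances between two groups tend to zero uniformly as the distance between their convex hulls grows.

*Part 1.* Choose $1=D_0<D_1<\dots<D_N$, depending only on $N$, such that covariances between groups farther apart than $D_{i+1}$ are at most $c(ND_i)/2N$ in absolute value.

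For $0<s<\infty$, consider the nodes $\sqrt s\,\xi_j$. One of the $N$ intervals $(D_i,D_{i+1}]$ contains none of the $k-1$ gaps between consecutive nodes. Cut at the gaps larger than $D_{i+1}$. The resulting groups have diameter at most $ND_i$. The joint covariance of all their divided differences thus has eigenvalues between two positive constants depending only on $N$.

Newton's interpolation formula now gives
$$G_s\asymp\sum_{I}\sum_{a<|I|}s^a\,\nu_{I,a}\nu_{I,a}^T.\tag{7}$$
Here $I$ runs over the groups, and $\nu_{I,a}$ is the $a$-th Newton polynomial of the unscaled nodes in $I$, evaluated on $I$ and set to zero elsewhere. There are at most $N^3$ possible pairs $(I,a)$. The cases $s=0$ and $s=\infty$ correspond to a single group and to singleton groups, with only $a=0$.

*Part 2.* For $s\le1$, formula (7) holds with a single group and constants depending on the nodes. The Newton polynomials of degree at most $a$ and the monomials of degree at most $a$ span the same space. Since $s^a$ is nonincreasing in $a$, we obtain $G_s\asymp\sum_{a<N}s^av_av_a^T$. For $s\in[1,\infty]$, compactness gives $G_s\asymp I\asymp\sum_{a<N}v_av_a^T$. ∎

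## Appendix B: Bounds for Exponential Sums

**Lemma B.1.** Let $G$ be a one-dimensional RBF matrix on $k\le N$ distinct nodes, and let $t=\log\ell$. Then $\pm\partial_tG\preceq N^2G$. For $t\le0$ we also have $\pm\partial_tG\preceq Ce^tG$, with $C$ depending on the nodes. By the Schur product theorem, both bounds carry over to the ARD matrix $\Sigma$ and each $t_j$.

*Proof.* The second bound holds because $G\asymp I$ for $t\le0$ and the entries of $\partial_tG$ are $O(e^t)$.

For the first, rescale so that $\ell=1$, and work in the complex $L^2$ space of a standard normal variable $\omega$. For $f(\omega)=\sum_jc_je^{i\xi_j\omega}$ we have
$$c^TGc=\|f\|^2,\qquad c^T(\partial_tG)c=\|f\|^2-\|\omega f\|^2.$$
It suffices to show that $\|\omega f\|^2\le k^2\|f\|^2$.

Orthonormalize the exponentials to $f_1,\dots,f_k$, and let $P_j$ project onto the span of the first $j$. The operator $D=d/d\omega$ has adjoint $D^*=\omega-D$ and satisfies $\|D^*f\|^2=\|Df\|^2+\|f\|^2$. It preserves the range of $P_j$, so $\sum_{l\le j}\|Df_l\|^2=\sum_{l\le j}\|P_jD^*f_l\|^2$. Consequently
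$$\sum_{l\le j}\|(1-P_j)\,\omega f_l\|^2=\sum_{l\le j}\|(1-P_j)D^*f_l\|^2=j.$$
The Hermitian matrix $\langle f_l,\omega f_j\rangle$ has zero diagonal, because $\omega=D+D^*$ and $D$ is triangular with imaginary diagonal. Hence
$$\sum_{j\le k}\|\omega f_j\|^2=k+2\sum_{j<k}\|(P_k-P_j)\,\omega f_j\|^2\le k+2\sum_{j<k}j=k^2.$$
The operator norm is at most the Hilbert–Schmidt norm, which finishes the proof. ∎

**Lemma B.2.** For the ARD kernel with a constant mean, $J\le\frac12\log N+C_d$.

*Proof.* Rescale so that $\sigma=\ell_j=1$. The span $U$ of the functions $e^{i\langle\omega,\mathbf x_l\rangle}$ has dimension $N$ and is translation invariant. The squared moduli of an orthonormal basis of $U$ in $L^2([0,1]^d)$ sum to at most $N$ at some point $\omega_0$ of the cube. Thus $|g(\omega_0)|^2\le N\int_{[0,1]^d}|g|^2$ for all $g\in U$.

Apply this to $g=f(\cdot-\omega_0)$, where $f=\sum_lc_le^{i\langle\omega,\mathbf x_l\rangle}$. We obtain
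$$(\mathbf 1^Tc)^2=|f(0)|^2\le N\int_{[-1,1]^d}|f|^2\le C_dN\,c^T\Sigma c.$$
Hence $\mathbf 1^T\Sigma^{-1}\mathbf 1\le C_dN$. Since $\mathbf 1^T\Sigma_o^{-1}\mathbf 1\ge1$, the claim follows from the second formula for $J$. ∎
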